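# Improper Training of Support Vector Machines using Coresets, in a Dimension-Free Number of Passes

Claude

*Autonomous unpublished manuscript*

## Abstract

Coresets of size $\mathrm{poly}(d,\log n)$ for Support Vector Machines (SVMs) and logistic regression require assumptions on the data or the regularizer. The known high-accuracy streaming solvers avoid these assumptions, but use a number of passes polynomial in $d$. We remove both obstacles by training *improperly*: the output is a short program of halfspace tests and affine maps instead of one hyperplane.

The input is any stream of $n$ labeled points with $d$ integer coordinates of $b$ bits. Our algorithms are randomized and use $\mathrm{poly}(d,b,\log n)$ bits of memory at fixed accuracy. For the squared hinge loss, $O(\log n/\log\log n)$ passes give a predictor whose training loss is no larger than that of the best linear classifier. For the hinge loss, as many passes give a gate that labels part of the data at no cost to the objective, and an $\varepsilon$-coreset of size $\tilde O(d/\varepsilon^2)$ for the rest. Both pass bounds are optimal for this memory. For the logistic loss, $O(\log^2(n/\varepsilon))$ passes give additive error $\varepsilon$.

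## 1 Introduction

A coreset is a small weighted subset of the data on which a model can be trained in place of the full input. Baykal, Liebenwein and Schwarting [1] sought SVM coresets of size polynomial in the dimension $d$ and polylogarithmic in the number of points $n$. Their analysis covers only classifiers of norm at most $\log n$ and total hinge loss at least $n/\log n$, and they proposed relaxing this assumption. Later work showed that some assumption is necessary, and replaced theirs by a parameter $\mu$ that is infinite on separable data [3, 4].

In this paper we ask whether small samples suffice, on *every* data set, to do as well as the best linear classifier. They do, provided that the samples are drawn in a few adaptive passes and the predictor may be nonlinear. For integer data of $b$ bits and any $r\le\log_2 n+1$, we prove that $O(r)$ passes and $(n^{1/r}db\log n)^{O(1)}$ bits suffice to match the optimal squared hinge loss exactly (Theorem 11). The number of passes does not depend on the dimension or the margin, and the trade-off is optimal up to the constant in the exponent (Theorem 14).

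For the hinge objective of [1] we obtain a $(1+\varepsilon)$-approximation in $2r$ passes, with memory also polynomial in $1/\varepsilon$. A gate first labels part of the data at least as well as any hyperplane could. For $r=\lfloor\log_2 n\rfloor+1$, the remaining points have $\mu=O(1)$ and therefore a small coreset (Theorem 8). The same method handles logistic regression with a polylogarithmic dependence on the accuracy (Theorem 13).

## 2 Related Work

Tukan et al. [2] continued the study of SVM coresets. Munteanu et al. [3] proved a nearly linear lower bound for logistic regression and introduced $\mu$. Mai, Musco and Rao [4] obtained size $\tilde O(d\mu^2/\varepsilon^2)$ for the hinge and logistic losses. The bounds of Curtin et al. [5] and Alishahi et al. [6] rely on regularization instead, and grow polynomially with $Cn$ in the normalization used below.

Andoni et al. [7] studied one-pass SVM training with additive error. Assadi, Karpov and Zhang [8] solve the hard-margin SVM in $O(dr)$ passes with memory $n^{1/r}\mathrm{poly}(d,\log n)$. Liu et al. [9] solve linear programs in $\tilde O(\sqrt d\log(1/\varepsilon))$ passes. Unlike ours, these algorithms return a solution of the original program.

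For improper learning of separable data, boosting gives $O(\log n)$ rounds [10]. With noise, Chen, Balcan and Chau [11] come within a constant factor of the optimal 0-1 error. Matching that error exactly can require nearly linear communication, even in VC dimension one [12]. Foster et al. [13] showed that improper prediction helps logistic regression statistically. We know of no earlier algorithm that matches the optimal squared hinge or logistic loss to high accuracy on arbitrary data with polylogarithmically many passes and $\mathrm{poly}(d,b,\log n)$ memory.

Several ingredients have clear ancestors. The first cut in Lemma 6 is a form of outlier removal [14]. Peeling off halfspaces found by convex optimization appears in Diakonikolas, Gouleakis and Tzamos [15]. Routing points by counting their moves is the idea of martingale boosting [16]. Rifkin, Pontil and Verri [17] studied when a constant is an optimal SVM, and the local estimates for the logistic loss follow Bach [18].

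## 3 Problem Definition

The input is a multiset $\mathcal P=\{(x_i,y_i)\}_{i=1}^n$ of known size $n\ge3$, with $x_i\in\mathbb Z^d$, $\|x_i\|_\infty\le2^b$ and $y_i\in\{-1,1\}$. It is read in passes, in arbitrary order. We make no other assumption on the data. Memory is measured in bits, and all our algorithms spend time polynomial in their memory bound on each streamed point.

### 3.1 Soft-margin SVM

Write $z_+=\max(z,0)$ and $z_-=(-z)_+$. We consider the hinge loss $\ell(z)=(1-z)_+$, the squared hinge loss $(1-z)_+^2$ and the logistic loss $\ln(1+e^{-z})$. For a labeled multiset $Q$ and a function $f$, let
$$L_Q(f)=\sum_{(x,y)\in Q}\ell(yf(x)),\qquad L_Q^*=\inf_{g\text{ affine}}L_Q(g).$$
The soft-margin SVM minimizes $F_C(Q,g)=\|w\|_2^2+C\,L_Q(g)$ over $g(x)=w\cdot x+\beta$. Thus $L^*_{\mathcal P}$ is at most the training loss of the SVM solution for every $C>0$.

A *predictor* is a function $f:\mathbb R^d\to\mathbb R$ computed by a program held in the algorithm's final memory. It sees $x$ but not the label.

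### 3.2 Coresets

**Definition 1 ($\varepsilon$-coreset).** A weighted subset $Z$ of $Q$ is an $\varepsilon$-coreset if $|F_C(Z,g)-F_C(Q,g)|\le\varepsilon F_C(Q,g)$ for all affine $g$ and all $C>0$. Losses on $Z$ are counted with their weights.

**Definition 2 ($\mu$-complexity [3]).** $Q$ is $\mu$-complex if $\sum_Q(yg(x))_+\le\mu\sum_Q(yg(x))_-$ for all affine $g$.

**Definition 3 (Gate).** A gate is a map $G:\mathbb R^d\to\{-1,1,\star\}$. Its *core* consists of the training points mapped to $\star$. The gated classifier $g^G$ equals $g(x)$ where $G(x)=\star$, and $G(x)$ elsewhere.

## 4 Analysis

The outline of the proof is as follows. One sample splits any data set into three parts. Two of them each contain very little of one class. In the third, the classes overlap in every direction, and we call such a part *mixed*. Repeating the split either reveals a point's label or places the point in a mixed set.

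On a mixed set, the hinge loss has either a constant minimizer or a small coreset. For the other two losses, the remaining optimality gap is either small enough for a Newton step or large enough to be seen in a sample. A potential function then combines the progress made on different sets.

### 4.1 Preliminaries

An *$\eta$-sample* of a finite multiset, for a family of sets, is a sample that gives the fraction of points in every set of the family to within $\eta$. If the superlevel sets of a function $h$ belong to the family, integration over the levels gives
$$|\text{sample mean of }h-\text{mean of }h|\le\eta\,(\max h-\min h).\tag{1}$$
Decision lists with $j\ge2$ halfspace tests have VC dimension $O(dj\log j)$, and majorities of three halfspaces have VC dimension $O(d)$.

**Theorem 4 (Known results).**

(a) [19] For VC dimension $v$, $\mathrm{poly}(v,1/\eta,\log(1/\delta))$ independent uniform draws form an $\eta$-sample with probability $1-\delta$.

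(b) [20] From a finite set of integer vectors, one can select in polynomial time a basis of their span in which all of them have coefficients in $[-2,2]$.

(c) [4] For $A\in\mathbb R^{m\times D}$, sampling by $\ell_1$ Lewis weights gives in polynomial time weights $u\ge0$ on $D\varepsilon^{-2}\,\mathrm{polylog}(mD/\varepsilon\delta)$ rows such that, with probability $1-\delta$,
$$\Big|\sum_iu_i(A_iv)_+-\sum_i(A_iv)_+\Big|\le\varepsilon\|Av\|_1\quad\text{for all }v.$$

(d) [21] Suppose a vector in $\mathbb Z^U$ receives $n$ additive updates of magnitude $\mathrm{poly}(n)$. One pass and $\mathrm{poly}(\log U,\log(n/\delta))$ bits suffice, with probability $1-\delta$, to find a nonzero coordinate or report that there is none.

In (c), weights can be absorbed into the rows, and errors add over disjoint blocks. Applied to $\pm v$, the bound also preserves $\|Av\|_1$ up to a factor $1\pm2\varepsilon$. Merge-and-reduce, with accuracy $\varepsilon/O(\log m)$ on each level, therefore implements (c) in one pass.

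Every randomized subroutine below uses fresh randomness and fails with probability at most $\delta$ divided by the number of calls. We condition on the success of all calls.

### 4.2 Mixed Sets

For a labeled multiset $Q$, let $Q_y$ be the class with label $y$, let $m_y=|Q_y|$ and $m=|Q|$, and let $E_y$ be the average over $Q_y$. Write $\|a\|=\max_{x\in Q}|a(x)|$.

**Definition 5 (Mixed set).** For $\kappa,\Lambda\ge1$, the set $Q$ is $(\kappa,\Lambda)$-mixed if both classes are nonempty and, for both labels $y$ and every affine $a$,
$$E_{-y}[a]+\|a\|/\Lambda\le\kappa\,E_y[a_+].\tag{2}$$

Put $\nu=\kappa\Lambda$. Applying (2) to whichever of $\pm a$ has a nonnegative mean on $Q_{-y}$ gives
$$\|a\|\le\nu E_y|a|\ \text{ for both }y,\qquad\text{and hence}\qquad\sum_Qa^2\ge m\|a\|^2/\nu^2.\tag{3}$$

**Lemma 6 (Split).** Let $\gamma\in(0,1/4]$ and $\kappa=2/\gamma^2$, and let $N$ be a labeled multiset of $b$-bit points in $\mathbb Z^d$. From $s=\mathrm{poly}(d,b,1/\gamma,\log(1/\delta))$ uniform draws from each nonempty class, one can compute in polynomial time a decision list that partitions $\mathbb R^d$ into $U_1$, $U_{-1}$ and $M$. With probability $1-\delta$:

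(i) $U_{-y}$ contains at most a $4\gamma$ fraction of $N_y$, for both $y$;

(ii) $M$ is empty, or $N\cap M$ is $(\kappa,\Lambda)$-mixed with $\Lambda=\mathrm{poly}(d,b,1/\gamma)$.

*Proof.* If $N_y$ is empty, take $U_{-y}=\mathbb R^d$. Otherwise set
$$J=d^2(b+d+2),\qquad\Lambda_0=8dJ/\gamma,\qquad\Lambda=8(d+1)\Lambda_0 .$$
We assign parts of the space one after another. Let $V$ be the multiset of sample points not yet assigned. In the following rules, norms, averages $E_y$ and fractions $P_y$ refer to $V$. Repeatedly use the first rule that applies.

0. If $|V_y|<\gamma s$ for some $y$, assign all remaining space to $U_{-y}$ and stop.
1. If some $y$ and some affine $a$ with $\|a\|=1$ satisfy $E_y|a|<1/\Lambda_0$, assign the remaining part of $\{|a|>1/(8d)\}$ to $U_{-y}$.
2. If some $y$ and some affine $a$ with $\|a\|=1$ satisfy $E_{-y}[a]+1/(2\Lambda_0)>\kappa E_y[a_+]$, choose $t\in[0,1]$ with
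$$2P_{-y}(a>t)>\kappa P_y(a>t)+1/(2\Lambda_0),\tag{4}$$
and assign the remaining part of $\{a>t\}$ to $U_{-y}$.
3. Otherwise apply Theorem 4(b) to $\{(x,1):x\in V\}$. Let $M$ be the set of remaining $x$ for which $(x,1)$ is a combination of the basis with coefficients in $[-2,2]$. Assign the rest to $U_1$ and stop.

A threshold satisfying (4) exists. Since Rule 1 does not apply,
$$2E_{-y}[a_+]=E_{-y}[a]+E_{-y}|a|>\kappa E_y[a_+]+1/(2\Lambda_0),$$
and $E[a_+]=\int_0^1P(a>t)\,dt$. To test Rules 1 and 2, fix a point of $V$ at which $a=\pm1$, require $|a|\le1$ on $V$, and minimize a convex piecewise-linear function of $a$. This takes $O(s)$ linear programs.

*Rule 1 is used at most $J$ times.* Let $H$ be the convex hull of $V$ and $k$ its dimension. The values of $a$ on $H$ span an interval of length at least $1/2$, so $k\ge1$ and the slab that is kept has at most $1/(2d)$ times the width of $H$. The body $H$ contains a double cone over its largest section parallel to the slab. Its volume is therefore at least that section times its width, divided by $k$. So the slab holds at most half of the volume of $H$.

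Each use of Rule 1 thus lowers $k$ or halves the $k$-dimensional volume, and Rule 2 only shrinks $H$. Since the vertices are integer points, this volume lies between $1/k!$ and $(2^{b+1}\sqrt d)^k$. There are at most $d(b+d+1)+1$ uses for each $k$, and at most $J$ in all.

By Markov's inequality, a use of Rule 1 with label $y$ removes at most an $8d/\Lambda_0$ fraction of $V_y$. In total these uses send at most $\gamma s$ sample points of class $y$ to $U_{-y}$.

*Rule 2 is used at most $8\Lambda_0/\gamma$ times.* Fix $y$. A use with label $y$ removes at least $\gamma s\,P_{-y}(a>t)$ sample points of class $-y$. So the values $P_{-y}(a>t)$ sum to at most $1/\gamma$. By (4), there are at most $4\Lambda_0/\gamma$ such uses, and the values $P_y(a>t)$ sum to at most $2/(\kappa\gamma)=\gamma$.

*From the sample to $N$.* The list has $O(J+\Lambda_0/\gamma)$ halfspace tests, a bound independent of $s$. Put $\eta=\gamma/(4(1+\kappa)\Lambda)$. By Theorem 4(a), a polynomial $s$ makes both class samples $\eta$-samples for lists with one more test than this.

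Rules 0, 1 and 2 each send at most $\gamma s$ sample points of class $y$ to $U_{-y}$, and Rule 3 sends none. As $\eta\le\gamma$, this proves (i).

Now suppose Rule 3 was reached, and let $Q=N\cap M$. Each $V_y$ holds at least a $\gamma$ fraction of its sample, so it is a $(2\eta/\gamma)$-sample of $Q_y$ for halfspaces. By (1), the class averages of $a$ and of $a_+$ change by at most $4\eta\|a\|_Q/\gamma$ when $V$ is replaced by $Q$. The choice of $M$ gives $\|a\|_Q\le2(d+1)\|a\|_V$. Since Rule 2 does not apply, the averages over $Q$ satisfy
$$E_{-y}[a]+\Big(\frac1{4(d+1)\Lambda_0}-\frac{4(1+\kappa)\eta}{\gamma}\Big)\|a\|_Q\le\kappa E_y[a_+].$$
The bracket equals $1/\Lambda$, which proves (ii). ∎

### 4.3 Routing the Points

Fix integers $1\le r\le\log_2n+1$ and $R\ge1$, and put
$$K=\lfloor n^{1/r}\rfloor+1,\qquad T=2r+R,\qquad\gamma=\frac r{12TK}.$$
Every point $x$ carries counters $p_1,p_{-1},k$ and a value $f(x)$, all initially zero. It is *active* while $p_1<r$, $p_{-1}<r$ and $k<R$. The values of $f$ are multiples of $\tau$, where $1/\tau$ is a power of two, and they are divided into *levels*. Both $\tau$ and the levels depend on the loss.

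In each round, the active points are grouped by their three counters and their level. Lemma 6 is applied to each group, using the lifted integer points $(x,f(x)/\tau)$.

- A point in $U_y$ increments $p_y$.
- A point in $M$ increments $k$, and its value $f(x)$ may be updated. The training points of a group that lie in $M$ form a *cell*.

After $T-2$ rounds no point is active. Counters and values are never stored. They depend only on $x$, and are recomputed from the stored decision lists and updates whenever $x$ is read.

**Lemma 7 (Purity).** Every training point that reaches $p_y=r$ has label $y$.

*Proof.* Let $n_t(j)$ count the points of label $-y$ with $p_y\ge j$ after $t$ rounds. The active points with $p_y=j-1$ form a union of groups, so Lemma 6(i) gives
$$n_{t+1}(j)\le n_t(j)+4\gamma\,n_t(j-1).$$
By induction, $n_t(j)\le n\binom tj(4\gamma)^j$. For $t\le T$, this yields $n_t(r)\le n(4e\gamma T/r)^r\le nK^{-r}<1$. ∎

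### 4.4 A Coreset for the Hinge Loss

**Theorem 8 (Hinge loss).** Let $\varepsilon\in(0,1/3]$. With $2r$ passes and $\mathrm{poly}(K,d,b,\log(n/\delta),1/\varepsilon)$ bits, one can compute a gate $G$ and a weighted set $Z$ such that, with probability $1-\delta$:

(i) $L_{\mathcal P}(g^G)\le L_{\mathcal P}(g)$ for every affine $g$;

(ii) the core is $\mu$-complex with $\mu=O(K^4)$;

(iii) $Z$ is an $\varepsilon$-coreset of the core, of size $d\mu^2\varepsilon^{-2}\,\mathrm{polylog}(nd/\varepsilon\delta)$.

Consequently, for every $C$, an optimal SVM $\hat g(x)=\hat w\cdot x+\hat\beta$ on $Z$ satisfies
$$\|\hat w\|_2^2+C\,L_{\mathcal P}(\hat g^G)\le(1+3\varepsilon)\min_gF_C(\mathcal P,g).$$

*Proof.* Run the routing with $R=1$ and $f=0$. This takes $2r-1$ passes and produces at most $r^2$ cells, each mixed with $\kappa=O(K^2)$. Let $G=y$ on the points with $p_y=r$, and on every cell with $m_y\ge\kappa m_{-y}$. Let $G=\star$ on the other cells.

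(i) The points with $p_y=r$ have zero loss by Lemma 7. On a cell gated to $y$, put $a=1-yg$. By (2), the loss of $g$ on this cell is
$$m_yE_y[a_+]+m_{-y}E_{-y}[(2-a)_+]\ \ge\ 2m_{-y}+m_{-y}\big(\kappa E_y[a_+]-E_{-y}[a]\big)\ \ge\ 2m_{-y}.$$
The right side is the loss of the constant $y$.

(ii) In a core cell, the class sizes are within a factor $\kappa$ of each other. Applying (2) to $g$ and to $-g$,
$$\sum yg(x)=m_1E_1[g]+m_{-1}E_{-1}[-g]\le\kappa m_1E_{-1}[g_+]+\kappa m_{-1}E_1[g_-]\le\kappa^2\sum(yg(x))_-.$$
Summing over the core cells gives (ii) with $\mu=1+\kappa^2$.

(iii) Take rows $A_i=(1,-y_ix_i,-y_i)$ and $v=(1,w,\beta)$, so that $(A_iv)_+$ is the hinge loss of point $i$. If $L$ is the loss of $g$ on the core, then over the core
$$\|Av\|_1=L+\sum(yg(x)-1)_+\le L+\mu\sum(yg(x))_-\le(1+\mu)L.$$
In the last pass, count both classes in every cell and run Theorem 4(c) on every cell with accuracy $\varepsilon/(1+\mu)$. Let $Z$ be the union of the results for the core cells.

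Finally, (iii) makes $\hat g$ optimal on the core up to a factor $(1+\varepsilon)/(1-\varepsilon)\le1+3\varepsilon$. Adding the loss of the gate and applying (i) completes the proof. ∎

For $r=\lfloor\log_2n\rfloor+1$ we have $K=2$, so $\mu$ is an absolute constant. Moreover, every $g$ has loss $L\ge|\mathrm{core}|-\sum yg(x)\ge|\mathrm{core}|-\kappa^2L$ on the core, that is, $L\ge|\mathrm{core}|/\mu$. A lower bound on the loss of the kind assumed in [1] thus holds on the core for every classifier.

### 4.5 Matching the Optimal Squared Hinge Loss

We now update $f$ on each cell $Q$. Affine functions and $L_Q^*$ refer to the lifted points. Both the current $f$ and every affine function of $x$ are affine there.

**Lemma 9 (Combining the cells).** Let $\theta\in(0,1)$ and $\xi\ge0$. Suppose that every update satisfies
$$L_Q(f_{\rm new})-L_Q^*\le\theta\,(L_Q(f)-L_Q^*)+\xi|Q|,$$
and that the points reaching $p_y=r$ finally receive a value of loss at most $\xi$. Then the final predictor satisfies
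$$L_{\mathcal P}(f)\le L_{\mathcal P}^*+\theta^Rn+(R+1)\xi n.$$

*Proof.* Fix an affine function $g$ of $x$. Let $e_i=\ell(y_if(x_i))-\ell(y_ig(x_i))$, which may be negative, and let
$$\Psi=\sum_i\theta^{-k_i}e_i,$$
where $k_i$ is the third counter of $x_i$. Initially $\Psi\le n\ell(0)\le n$.

Since $L_Q^*\le L_Q(g)$, an update replaces $\sum_Qe_i$ by at most $\theta\sum_Qe_i+\xi|Q|$, whatever the sign of that sum. All points of $Q$ have the same $k_i$, which increases by one. So $\Psi$ grows by at most $\theta^{-R}\xi|Q|$. Each point is updated at most $R$ times.

A point that reaches $p_y=r$ has a final excess $e_i'\le\xi+\min(0,e_i)$, so $\theta^{-R}e_i'\le\theta^{-R}\xi+\theta^{-k_i}e_i$. Every other point ends with $k_i=R$. Hence
$$\theta^{-R}\big(L_{\mathcal P}(f)-L_{\mathcal P}(g)\big)\le n+\theta^{-R}(R+1)\xi n.\qquad∎$$

For the squared hinge loss we keep $f\in[-1,1]$. The level of a value records its sign, counting $0$ as positive, and a number $U$. Here $U=0$ if $|f|=1$, and otherwise $U$ is the power of two with $U\le1-|f|<2U$. There are $O(\log(1/\tau))$ levels.

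**Lemma 10 (Least squares or sampling).** Let $Q$ be $(\kappa,\Lambda)$-mixed, and let $f$ be affine with all its values on $Q$ in one level. With two passes and $\mathrm{poly}(d,\nu,K,\log(1/\delta))$ stored numbers, one finds with probability $1-\delta$ an affine $f'$ such that
$$L_Q(f')-L_Q^*\le(L_Q(f)-L_Q^*)/K.$$

*Proof.* By symmetry assume $f\ge0$. Write predictors as $1-a$, so that the loss is
$$L(a)=m_1E_1[a_+^2]+m_{-1}E_{-1}[(2-a)_+^2].$$
The current predictor corresponds to $a_0=1-f$, with $U\le a_0\le\min(2U,1)$. Put $\rho=m_{-1}/m$ and $\Delta=L(a_0)-L_Q^*$.

*The minimizer is small.* Suppose $L(a)\le L(0)=4m_{-1}$. Since $(2-t)_+^2\ge4-4t$, we get
$$m_1E_1[a_+^2]\le4m_{-1}E_{-1}[a].$$
In particular $E_{-1}[a]\ge0$. With $q=E_1[a_+]$, inequality (2) gives $E_{-1}[a]\le\kappa q$ and $\|a\|\le\nu q$. Thus $m_1q^2\le4m_{-1}\kappa q$, and $\|a\|\le4\nu^2m_{-1}/m_1$.

So a minimizer $a^*$ exists, and $\|a^*\|\le8\nu^2\rho$ if $\rho\le1/2$. If $\rho>1/2$, exchanging the classes gives $\|2-a^*\|\le4\nu^2$. In both cases
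$$\|a^*\|\le A:=12\nu^2\rho.$$

*Two candidates.* The first candidate minimizes the least-squares objective $m_1E_1[a^2]+m_{-1}E_{-1}[(2-a)^2]$. It is computed from exact moments.

For the second, draw an $\eta$-sample of each class for halfspaces, where $1/\eta=2\cdot10^5\nu^8K$. Let $\hat L$ be $L$ with sample averages in place of class averages. Let $\hat a$ minimize $\hat L$ subject to $|a|\le A$ on the sample, which is a convex quadratic program.

One pass collects the moments and the samples. A second pass evaluates both candidates, and we keep the better one.

*The error of $\hat a$.* A feasible $a$ exceeds $A$ in absolute value on at most a $2\eta$ fraction of each class. By (3), $\|a\|\le\nu(A+2\eta\|a\|)$, so $\|a\|\le A':=2\nu A=24\nu^3\rho$. Both losses are monotone functions of $a$, so (1) gives
$$|\hat L(a)-L(a)|\le\eta\big(m_1A'^2+m_{-1}(8A'+A'^2)\big)\le2\eta mA'^2 .$$
Since $a^*$ is feasible,
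$$L(\hat a)-L_Q^*\le4\eta mA'^2\le\frac{m\rho^2}{64\nu^2K}.\tag{5}$$

It remains to show that either least squares is optimal or $\Delta\ge m\rho^2/(64\nu^2)$.

*Case 1: $\|a^*-a_0\|\le U$.* Then $0\le a^*\le2$ on $Q$. At such a point, $L$ and the least-squares objective have the same gradient, so $a^*$ minimizes both. All least-squares minimizers agree on $Q$, so the first candidate is optimal.

*Case 2: $\|a^*-a_0\|>U$ and $\rho\le8U$.* Let $h$ be the positive multiple of $a^*-a_0$ with $\|h\|=U$. On the segment from $a_0$ to $a_0+h$, all values lie in $[0,2]$, so $L$ is quadratic there. Its derivative at $a_0+h$ in direction $h$ is nonpositive, because $a^*$ lies further along the same line. With (3),
$$\Delta\ge L(a_0)-L(a_0+h)\ge\sum_Qh^2\ge\frac{mU^2}{\nu^2}\ge\frac{m\rho^2}{64\nu^2}.$$

*Case 3: $\rho>8U$.* Then $a_0\le\rho/4$. Comparing with the constant $a=\rho$,
$$\Delta\ge m\rho\big((2-\rho/4)^2-(2-\rho)^2\big)-m\rho^2\ge m\rho^2.$$

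In Cases 2 and 3, (5) shows that $\hat a$ has error at most $\Delta/K$. ∎

**Theorem 11 (Squared hinge loss).** With at most $27r$ passes and $\mathrm{poly}(K,d,b,\log(n/\delta))$ bits, one can compute a predictor $f:\mathbb R^d\to[-1,1]$ such that, with probability $1-\delta$,
$$\sum_i(1-y_if(x_i))_+^2\ \le\ \min_{w,\beta}\sum_i\big(1-y_i(w\cdot x_i+\beta)\big)_+^2 .$$

*Proof.* Take $R=7r$, and let $\tau$ be the largest power of two not exceeding $1/(32(R+1)n^5)$. On each cell, apply Lemma 10, clip the result to $[-1,1]$ and round it to a multiple of $\tau$. Clipping does not increase the loss, and rounding adds at most $4\tau$ per point. Points with $p_y=r$ receive the value $y$, which has zero loss by Lemma 7.

Lemma 9 with $\theta=1/K$ and $\xi=4\tau$ gives
$$L_{\mathcal P}(f)\le L_{\mathcal P}^*+n^{-6}+\frac1{8n^4}\le L_{\mathcal P}^*+\frac1{4n^4}.$$

We now remove the last term. On $[-1,1]$ the loss equals $(y-f(x))^2$. Let $\bar y(x)$ be the mean label of the training points located at $x$. This function minimizes the loss among all predictors, and its values are fractions with denominator at most $n$.

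Let $\tilde f(x)$ be the fraction of this kind nearest to $f(x)$, and let $q(x)$ be its denominator. Apply Theorem 4(d) to the integer vector, indexed by grid points, with entries
$$z_x=\sum_{i:\,x_i=x}q(x)\,(y_i-\tilde f(x)).$$

If $z=0$, then $\tilde f=\bar y$ on the data, and we output $\tilde f$. Otherwise we obtain a point $x$ with $\tilde f(x)\ne\bar y(x)$. Distinct fractions of this kind differ by at least $1/n^2$, so $|f(x)-\bar y(x)|\ge1/(2n^2)$. We compute $\bar y(x)$ in one more pass and set $f(x)=\bar y(x)$. This lowers the loss by at least $1/(4n^4)$.

There are at most $9r-2$ rounds of three passes each, and two final passes. Each round has $O(r^2\log n)$ groups. Because $f$ is rounded, lifted points have $O(b+\log n)$ bits per coordinate in every round. All stored coefficients solve linear or convex quadratic programs on such data, so they have polynomial length. ∎

### 4.6 Logistic Regression

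For the logistic loss we keep $f\in[-B,B]$ for an integer $B\ge1$. The levels are the intervals $[j,j+1)$ with $j$ an integer.

**Lemma 12 (Newton or sampling).** Let $Q$ be $(\kappa,\Lambda)$-mixed, let $f$ be affine with all its values on $Q$ in one level, and put $\Delta=L_Q(f)-L_Q^*$. With two passes and $\mathrm{poly}(d,\nu,B,\log(1/\delta))$ stored numbers, one finds with probability $1-\delta$ a predictor $f'$ such that
$$L_Q(f')\le L_Q(f)-\frac\Delta{21B}+me^{-B}.$$

*Proof.* Write $L=L_Q$, and assume $f\ge0$ by symmetry. Each of $\ell$, $|\ell'|$ and $\ell''$ changes by at most a factor $e^{|t|}$ under a shift by $t$. Let $\lambda=\min_Q\ell''(f)$, and let $\nabla h$ be the derivative of $L$ at $f$ in direction $h$. For $\|h\|\le1$,
$$\nabla h+\frac\lambda{2e}\sum_Qh^2\ \le\ L(f+h)-L(f)\ \le\ \nabla h+\frac{e^2\lambda}2\sum_Qh^2.\tag{6}$$
Let $\Gamma$ be the maximum of $-\nabla h$ over affine $h$ with $\sum_Qh^2\le m$, attained at $h_0$. Both can be computed from moments collected in one pass, and $\|h_0\|\le\nu$ by (3).

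*Case 1: $\Gamma\le m\lambda/(2e\nu)$.* By (3) and (6), $L(f+h)\ge L(f)$ whenever $\sum_Qh^2=m/\nu^2$. By convexity, the minimum is attained in the ball bounded by this sphere, and there (6) gives $\Delta\le e\Gamma^2/(2m\lambda)$. The candidate $f+\Gamma h_0/(e^2m\lambda)$ gains at least $\Gamma^2/(2e^2m\lambda)\ge\Delta/21$.

*Case 2: $\Gamma>m\lambda/(2e\nu)$.* Applying (6) to $h_0/(2e^3\nu)$ shows that $\Delta\ge\Gamma/(4e^3\nu)$.

Let $D_y$ be the sum of $|\ell'(yf)|$ over $Q_y$. The constant directions give $|D_1-D_{-1}|\le\Gamma$. Since $f\ge0$, we have $D_1\le2\sum_Q\ell''(f)\le2em\lambda$. Hence $D_1+D_{-1}\le9e^2\nu\Gamma$. Also $\ell\le4B|\ell'|$ on $[-B,B]$. Together these give
$$\Delta\ge\zeta L(f),\qquad\text{where }\zeta=1/(144e^5B\nu^2).$$

By (2), every affine $g$ satisfies $\|g\|\le\nu(E_1[g_-]+E_{-1}[g_+])\le\nu L(g)$. So a minimizer $g^*$ exists, and $\|g^*\|\le\nu m$.

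Sample each class so that, with probability $1-\zeta/8$, both samples are $\eta$-samples for majorities of three halfspaces, where $e^2\eta=\zeta/(16B)$. Let $\hat L$ be the resulting unbiased estimate of $L$. By convex programming, find $\hat g$ that minimizes $\hat L$ to within $\zeta L(f)/8$, subject to $|g|\le\nu m$ on the sample. Set
$$f'=f+\frac{\mathrm{clip}_{[-B,B]}(\hat g)-f}{2B}.$$
This is a median of three affine functions, and $|f'-f|\le1$ on $Q$. By (1), $\hat L$ and $L$ differ by at most $e^2\eta L(f)\le\Delta/(16B)$, both at $f$ and at $f'$.

By Markov's inequality, $\hat L(g^*)\le L_Q^*+\Delta/4$ with probability at least $\Delta/(4L(f))\ge\zeta/4$. When this also holds, $\hat L(f)-\hat L(\hat g)\ge\Delta/2$. Clipping adds at most $e^{-B}$ per point, so convexity gives
$$L(f')\le L(f)-\frac\Delta{4B}+me^{-B}+\frac\Delta{8B}.$$
One trial therefore succeeds with probability at least $\zeta/8$.

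Run $O(\log(1/\delta)/\zeta)$ trials in the first pass. In the second pass, evaluate them and the candidate from Case 1, and keep the best. ∎

**Theorem 13 (Logistic loss).** Let $\varepsilon\in(0,1/2]$. With $O(\log^2(n/\varepsilon))$ passes and $\mathrm{poly}(d,b,\log(n/\varepsilon\delta))$ bits, one can compute a predictor whose total logistic loss is at most $L_{\mathcal P}^*+\varepsilon$, with probability $1-\delta$.

*Proof.* Take $r=\lfloor\log_2n\rfloor+1$ and $R=\lceil21B\ln(2n/\varepsilon)\rceil$, and let $\tau$ be the largest power of two not exceeding $e^{-B}$. On each cell, apply Lemma 12, clip to $[-B,B]$ and round to a multiple of $\tau$. Points with $p_y=r$ receive the value $yB$.

Computing with polynomially many bits adds at most $e^{-B}$ per point. So Lemma 9 applies with $\theta=1-1/(21B)$ and $\xi=4e^{-B}$. Both of its error terms are at most $\varepsilon/2$ for a suitable $B=O(\log(n/\varepsilon))$. There are $O(R)$ rounds of three passes, and $1/\gamma=O(R)$. ∎

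## 5 Method

Algorithm 1 summarizes the procedure. The stored program is both the tool for recomputing a point's state during training and the final predictor.

**Algorithm 1: Train($\mathcal P,r,R$)**

1. Start with the empty program, under which $p_1=p_{-1}=k=0$ and $f=0$ everywhere.
2. Repeat $2r+R-2$ times:
   - (a) In one pass, run the program on each point and draw reservoir samples of both classes in each active group.
   - (b) Split every group by Lemma 6.
   - (c) For the squared hinge or logistic loss, update $f$ on every cell in two more passes, by Lemma 10 or Lemma 12.
   - (d) Append the decision lists and the updates to the program.
3. Predict class $y$ wherever $p_y=r$.
4. For the hinge loss, form the gate and the coreset as in Theorem 8. For the squared hinge loss, apply the final correction of Theorem 11.

A split may make polynomially many sequential cuts, but it makes them all on a sample held in memory. This is why the dimension affects the memory and not the number of passes.

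## 6 Results

Our results are theoretical, and we report no experiments. In this section we show that the pass bounds of Theorems 8 and 11 are optimal. Trade-offs of this shape are known for planar linear programming [8] and convex set disjointness [12]. We include a proof because we need short integer coordinates and arbitrary predictors.

In *pointer chasing*, Alice and Bob hold maps $f_A,f_B:[N]\to[N]$. Put $t_0=1$, and let $t_j=f_A(t_{j-1})$ for odd $j$ and $t_j=f_B(t_{j-1})$ for even $j$. Mao, Yang and Zhang [22] proved that computing the parity of $t_k$ with success probability $2/3$, in $k-1$ rounds with Alice speaking first, requires $\Omega(N/k)$ bits.

**Theorem 14 (Lower bound).** Let $p\ge1$ and $N\ge2$. Suppose a randomized $p$-pass algorithm, on every linearly separable set of at most $2N^{p+1}$ points in $[N^2]^{4p+4}$, returns with probability $2/3$ a predictor that classifies all training points correctly. Then it uses $\Omega(N/p^2)$ bits.

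*Proof.* Let $k=2p+2$. For $v\in[N]^k$, put $v_0=1$ and $x(v)=(v_1,v_1^2,\dots,v_k,v_k^2)$.

- Alice gives label $1$ to $x(v)$ if $v_k$ is odd and $v_j=f_A(v_{j-1})$ for all odd $j$.
- Bob gives label $-1$ to $x(v)$ if $v_j=f_B(v_{j-1})$ for all even $j$.

Each player has at most $N^{p+1}$ points. If $t_k$ is odd, then $x(t)$ carries both labels, and no predictor is correct on all points.

If $t_k$ is even, consider the affine function
$$g(x(v))=-1+\sum_{j=1}^k(-1)^j(2N^2)^{k+1-j}(v_j-t_j)^2 .$$
It is negative at $v=t$. For $v\ne t$, the term at the first index $j$ with $v_j\ne t_j$ dominates all others, so $g$ has sign $(-1)^j$. None of Alice's sequences equals $t$, and for each of them this index is even. For Bob's sequences other than $t$, it is odd. So the data are separable.

The players can therefore compute the parity by simulating the algorithm and checking its predictor on their own points. They answer "odd" if a check fails or the algorithm exceeds its resources. With memory $S$, this takes $2p+1=k-1$ messages and $O(pS)$ bits. Hence $pS=\Omega(N/p)$. ∎

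On separable data, the guarantees of Theorems 8 and 11 yield a predictor with zero loss, so Theorem 14 applies to them. Choosing $r=\Theta(1+\log n/\log S)$ in the upper bound gives the following.

**Corollary 15.** There is a constant $c$ such that, with $S\ge(db\log n)^c$ bits, $O(1+\log n/\log S)$ passes suffice to match the optimal squared hinge loss with probability $2/3$. This order is necessary, already for some $d,b=O(\log n)$. The same holds for the guarantee of Theorem 8 at fixed $\varepsilon$. With memory $\mathrm{poly}(d,b,\log n)$, the optimal number of passes is $\Theta(\log n/\log\log n)$.

Although Theorem 11 has no regularizer, the length of the program limits overfitting. The predictor is one of at most $2^S$ functions, with loss in $[0,4]$. For independent draws from any distribution on $b$-bit labeled points, Hoeffding's inequality and a union bound show that its expected risk exceeds the best linear risk by $O(\sqrt{S/n}+\delta)$.

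## 7 Conclusion

We showed that, once the predictor may be nonlinear, samples of size $\mathrm{poly}(d,b,\log n)$ suffice to train as well as the best linear classifier on every data set of $b$-bit points. The guarantee is exact for the squared hinge loss, multiplicative for the hinge loss and additive for the logistic loss. For the two SVM losses, the number of passes is optimal.

The algorithms do not recover the optimal hyperplane, and the polynomials in their memory bounds are large. It remains open whether the hinge loss can also be matched exactly in polylogarithmically many passes, and whether the memory can be made nearly linear in $d$.
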